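# Strong convergence of an adaptive precision method for stable convex programs, and the price of convergence

Claude

*Autonomous unpublished manuscript*

The paper gives an adaptive precision algorithm for solvable convex programs in a reflexive Banach space. Its iterates converge in norm, without strict convexity, whenever the optimal value is stable with respect to one of countably many moduli listed in advance. For smooth problems in a Hilbert space which have Lagrange multipliers, the errors in the objective and in the constraints after $k$ evaluations are also $o(k^{-2})$. The corresponding rate is found for every listed modulus, and it is shown that no deterministic method with convergent iterates can improve it. If the stability assumption is dropped, no deterministic adaptive precision method converges to a solution on all problems.

## 1. Introduction

Tołwiński [14] combined penalty functions, conjugate gradients and the adaptive precision principle of Klessig and Polak [9]. His main result, Theorem 2.4 of [14], concerns convex functionals with Lipschitz gradients and bounded level sets. It says that the constraint violations tend to zero and that the upper limit of the objective values does not exceed the optimum. For constraints which are correct in the sense of [11], the distance to the feasible set also tends to zero. No rate is given. Weak convergence of the controls is obtained under strict convexity, and strong convergence under uniform convexity.

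We strengthen this result by using a different algorithm. It retains the first two conclusions without smoothness or bounded level sets, provided that the space is reflexive and a solution exists. Suppose in addition that violating the constraints by $s$ lowers the objective locally by at most $O(\omega(s))$, where $\omega$ belongs to a prescribed countable list. Then the iterates converge in norm to the solution nearest to the starting point. For smooth problems in a Hilbert space, the constraint violation after $k$ evaluations is $o(k^{-2})$ and the objective error is $O(\omega(o(k^{-2})))$. We prove that these rates are the best possible for deterministic methods with convergent iterates, and that some assumption of this kind is necessary.

The closest earlier results are the following.

- Zhang and Lan [17] obtain the rate $O(k^{-2})$ when Lagrange multipliers exist. The level-set methods of Nesterov [13, Section 2.3.5] and of Deng, Lan and Lin [6] have bounds which lose a logarithm but do not depend on the multipliers. These are estimates for values, not for iterates. Faster rates are known under quadratic growth [12].
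- Weak convergence has been combined with the rate $o(k^{-2})$ when there are no functional constraints [2], and with $O(k^{-2})$ for linear equality constraints [5]. For bilevel problems it has been obtained under error bounds and related conditions [4].
- Strong convergence under a stability condition of power type is classical in the theory of Tikhonov regularization [16]. Its combination with acceleration, without functional constraints, is studied in [1].

We know of no earlier method which gives strong convergence together with the rate $o(k^{-2})$ for nonlinear constraints, and of no earlier lower bound showing that convergence of the iterates forces a slower rate.

Two tools are borrowed. Algorithm 1 is an inexact form of the accelerated level iteration of [10, 6]. It projects a fixed point onto shrinking sets, a device for strong convergence which goes back to Haugazeau [8] and was used for level methods in [3]. Lemma 2 is the standard smoothed resisting oracle, see [7].

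Section 2 contains the algorithms and the theorems, and Section 3 applies them to linear control systems. All proofs are in the Appendix.

## 2. The adaptive precision level algorithm

We minimize a functional $f$ over the set

$$Q=\{u\in U \mid g_i(u)\le 0,\ i=1,\dots,q\}.\tag{2.1}$$

The following assumptions hold throughout.

(H1) $E$ is a reflexive Banach space with a strictly convex norm, and weak convergence together with convergence of the norms implies strong convergence.

(H2) $U\subset E$ is closed and convex. It contains the starting point, which we take as the origin. The functionals $f$ and $g_i$ are convex on $E$ and Lipschitz continuous on bounded sets.

(H3) $f$ attains its minimum $f^*$ on $Q$.

Condition (H1) holds in Hilbert spaces, in $L_r$ for $1<r<\infty$, and in every reflexive space after an equivalent renorming [15]. An equality constraint can be written in the form (2.1) if its functional is affine, or convex and nonnegative. For rates of convergence we shall also use:

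(H4) $E$ is a Hilbert space, and $f$ and $g_i$ are differentiable, with gradients which are Lipschitz continuous on bounded subsets of $U$.

Let $u^*$ be the solution of least norm and let $\rho(u,S)$ be the distance from $u$ to a set $S$. Put

$$G(u)=\max\{0,g_1(u),\dots,g_q(u)\},\qquad F_t(u)=\max\{f(u)-t,\,G(u)\},$$

$$Q_t=\{u\in Q\mid f(u)\le t\}.$$

An *evaluation* at $y\in U$ with precision $\delta>0$ returns the value and a subgradient at $y$ of each of $f,g_1,\dots,g_q$, all with arbitrary errors of size at most $\delta$. We denote the resulting approximate linearizations by $l_0,l_1,\dots,l_q$.

We count evaluations only. Projections onto the intersection of $U$ with finitely many half-spaces are assumed to be computed exactly. If $U=E$ is a Hilbert space, they are finite-dimensional quadratic programs.

A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$ and $\omega(1)=1$. It satisfies

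$$\omega(\theta s)\ge\theta\,\omega(s)\quad\text{and}\quad\omega(\theta)\ge\theta\qquad\text{for } 0\le\theta\le1.\tag{2.2}$$

The problem is called *$\omega$-stable* if there is a number $\Lambda\ge0$ such that

$$f(u)\ge f^*-\Lambda(1+\|u\|)\,\omega(G(u))\qquad\text{for all }u\in U.\tag{2.3}$$

LEMMA 1.

(a) Suppose that Lagrange multipliers exist, i.e. $f+\sum\lambda_ig_i\ge f^*$ on $U$ for some $\lambda_i\ge0$. Then the problem is $\omega$-stable with $\omega(s)=s$.

(b) If $\rho(u,Q)\le C\omega(G(u))$ for all $u\in U$ with $\|u-u^*\|\le1$, then the problem is $\omega$-stable.

(c) Every problem is $\omega$-stable for some modulus $\omega$.

The first algorithm looks for an approximate point of $Q_t$ within distance $r$ of a centre $c\in U$.

**Algorithm 1.** Data: $c$, a level $t$, an accuracy $v>0$ and a radius $r>0$.

Step 0. Set $x_0=z_0=c$, $Z_0=\{u\in U\mid\|u-c\|\le r\}$, $\delta=v/(8+16r)$ and $n=1$.

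Step 1. Set $\tau_n=2/(n+1)$. Evaluate at $y_n=(1-\tau_n)x_{n-1}+\tau_nz_{n-1}$ with precision $\delta$.

Step 2. Set
$$Z_n=\{u\in Z_{n-1}\mid l_0(u)-t\le v/8,\ \ l_i(u)\le v/8\ \text{ for } i=1,\dots,q\}.$$
If $Z_n$ is empty, stop with *failure*.

Step 3. Let $z_n$ be the point of $Z_n$ nearest to $c$. Set $x_n=(1-\tau_n)x_{n-1}+\tau_nz_n$.

Step 4. Evaluate at $x_n$ with precision $\delta$. If the computed value of $F_t(x_n)$ is at most $7v/8$, stop with *success* and return $x_n$. Otherwise increase $n$ by one and go to step 1.

THEOREM 2.1. Algorithm 1 stops after finitely many steps. If it fails, then $Q_t$ has no point within distance $r$ of $c$. If it returns $x$, then $x\in U$ and

$$F_t(x)\le v,\qquad\|x-c\|\le\min\{r,\rho(c,Q_t)\}.\tag{2.4}$$

Under (H4) it uses at most $2+4r\sqrt{L/v}$ evaluations, where $L$ is a Lipschitz constant of the gradients on $Z_0$.

A success does not prove that $t\ge f^*$. For this reason the next algorithm, which shortens an interval meant to contain $f^*$, leaves a margin above a successful level.

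**Algorithm 2.** Data: $c$, $v$, $r$ and an interval $[a,b]$.

Step 1. Set $h=(b-a)/3$. Run Algorithm 1 with the data $(c,a+h,v,r)$.

Step 2. After a failure replace $a$ by $a+h$. After a success replace $b$ by $b-h$.

THEOREM 2.2.

(a) If $\|c-u^*\|\le r$, then Algorithm 2 preserves the inequality $a\le f^*$.

(b) If (2.3) holds, $v\le1$ and $b-a\ge3\,[1+\Lambda(1+\|c\|+r)]\,\omega(v)$, then it preserves the inequality $b\ge f^*$.

Now fix a list of moduli $\omega_1,\omega_2,\dots$, for example all powers $s^\theta$ with rational $\theta\in(0,1]$. Then $\omega_0=\sum_{j\ge1}2^{-j}\omega_j$ is also a modulus. Fix also a sequence $(j_i,K_i)$, $i=1,2,\dots$, in which every pair of positive integers occurs infinitely often.

**Algorithm 3.**

Step 0. Set $M=0$ and $p=0$. Output the origin.

Step 1. Increase $M$ by one and set $[a,b]=[-M,M]$. Declare all indices $i\ge1$ active and all intervals $[a_i,b_i]$ undefined. Increase $p$, if necessary, until $M^3\omega_0(4^{-p})\le1$.

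Step 2. Increase $p$ by one and set $v=4^{-p}$. While $b-a>M^2\omega_0(v)$, apply Algorithm 2 to $[a,b]$ with the data $(0,v,M)$.

Step 3. If $a>-M$, run Algorithm 1 with the data $(0,b,v,M/2)$. If it succeeds, call the returned point $c_p$ and go to step 5.

Step 4. If $b<M$, output the point whose success last lowered $b$. In either case go to step 1.

Step 5. Set $t=b$ and $u=c_p$. For $i=1,\dots,p$, perform steps 6–8 with $r_i=4^{-i}$ and $v_i=4^{-i}v$.

Step 6. If $i$ is active, and $[a_i,b_i]$ is undefined or $a_i>b$, set $[a_i,b_i]=[a,b]$. If $i$ is active and $b_i<a$, declare $i$ inactive.

Step 7. If $i$ is active, apply Algorithm 2 to $[a_i,b_i]$ with the data $(c_p,v_i,r_i)$ while $b_i-a_i>K_i\,\omega_{j_i}(v_i)$, but at most four times, and then replace $t$ by $\min\{t,b_i\}$.

Step 8. Run Algorithm 1 with the data $(c_p,t,v_i,r_i)$. If it succeeds, replace $u$ by the returned point.

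Step 9. Output $u_p=u$ and go to step 2.

*Comment.* Steps 2 and 3 supply the centres $c_p$. Each index $i$ tests one guess about the stability of the problem in a small ball around $c_p$. The radii decrease so quickly that all the guesses together cost no more, in order of magnitude, than the centre.

Let $u^k$ denote the latest output after $k$ evaluations.

THEOREM 2.3. Under (H1)–(H3), Algorithm 3 is well defined and

$$\limsup_{k\to\infty}f(u^k)\le f^*,\qquad\lim_{k\to\infty}G(u^k)=0.\tag{2.5}$$

As in [14], it follows that $\{u^k\}$ is a generalized minimizing sequence if $f$ is Lipschitz continuous in a uniform neighbourhood of $Q$ and the system of constraints is correct, i.e. $G(u)\to0$ implies $\rho(u,Q)\to0$. The main result is the following.

THEOREM 2.4. Let (H1)–(H3) hold, and let the problem be $\omega_j$-stable for at least one $j\ge1$. Then

$$\|u^k-u^*\|\to0.\tag{2.6}$$

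If (H4) also holds, then

$$G(u^k)=o(k^{-2}),\tag{2.7}$$

and for every $j\ge1$ for which the problem is $\omega_j$-stable there are a constant $C$ and a sequence $\theta_k\to0$ such that

$$|f(u^k)-f^*|\le C\,\omega_j(\theta_kk^{-2}).\tag{2.8}$$

The algorithm is not given $j$, $\Lambda$, $f^*$, the Lipschitz constants or a bound for $\|u^*\|$. With the list of rational powers, (2.8) gives $|f(u^k)-f^*|=o(k^{-2\theta})$ for an $s^\theta$-stable problem. In particular, the existence of Lagrange multipliers is enough for strong convergence with both errors $o(k^{-2})$.

We turn to the limits of this result. A *method* is any deterministic rule which chooses the next evaluation point in $U$, the precision, and the output $u^k\in U$ from the answers received so far.

THEOREM 2.5. Let $\omega$ be a modulus and let $\beta_k>0$, $\beta_k\to0$. There are a compact convex set $U$ in a Hilbert space and a continuous linear functional $f$ with the following property. For every method, even one receiving exact answers, there is a single constraint for which the problem satisfies (H1)–(H4), is $\omega$-stable, and:

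(a) $G(u^k)\ge\beta_kk^{-2}$ for infinitely many $k$;

(b) if $\{u^k\}$ converges weakly, then for infinitely many $k$

$$f(u^k)-f^*\ge\omega(\beta_kk^{-2})\qquad\text{or}\qquad G(u^k)\ge\beta_k\,\omega(k^{-2}).\tag{2.9}$$

Thus the factors tending to zero in (2.7) and (2.8) cannot be prescribed in advance.

Part (b) measures the price of convergence. For smooth problems on a bounded set $U$, bisection of the level with Algorithm 1 gives

$$\max\{f(u^k)-f^*,\,G(u^k)\}=O(k^{-2}\log^2k)$$

without any stability assumption, as in [6, 13]. By (2.9), a method whose iterates converge, even weakly, on all $s^\theta$-stable problems cannot guarantee $O(k^{-\alpha})$ for this quantity with any $\alpha>2\theta$. Algorithm 3 attains the exponent $2\theta$, with strong convergence, when $s^\theta$ is on its list.

By Lemma 1(c), each problem is covered by some list. No method covers all of them.

THEOREM 2.6. Let $E=U=\mathbb R^2$. For every method which requests only positive precisions, there are a problem and admissible answers for which $\{u^k\}$ does not converge to a solution. The objective is linear, $Q$ is nonempty and compact, and the single constraint is convex, coercive and correct, with a Lipschitz gradient.

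## 3. The control model

Consider the problem of Theorem 2.5 of [14]. We minimize

$$f(u)=\int_0^T c(x(t),u(t),t)\,dt,\qquad\dot x=A(t)x+B(t)u,\quad x(0)=x_0,\tag{3.1}$$

over the set $U\subset L_2^r(0,T)$ of controls whose components lie between given bounded measurable functions. Some coordinates of $x(T)$ are required to take prescribed values, which form a vector $d$.

We assume that $A$ and $B$ are continuous. The function $c$ is continuous and is convex in $(x,u)$. Its gradient in $(x,u)$ is continuous, and is Lipschitz continuous in $(x,u)$ uniformly in $t$. If $d$ is attainable, then (H1)–(H4) hold, and $G(u)$ is the largest terminal error.

THEOREM 3.1. Let $d$ be attainable and let the list in Algorithm 3 contain $s^{1/j}$ for all $j\ge1$. Suppose that one of the following holds:

(1) $d$ lies in the relative interior of the set of attainable values;

(2) $A$ and $B$ are real analytic in a neighbourhood of $[0,T]$.

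Then $u^k$ converges in $L_2$ to the optimal control nearest to the starting control, and $G(u^k)=o(k^{-2})$. Moreover $|f(u^k)-f^*|=o(k^{-2/j})$ for some integer $j\ge1$. In case (1) one can take $j=1$.

Neither strict convexity of $c$ nor nonsingularity of the system is required. Case (2) includes every system with constant coefficients, such as the linear capital accumulation equations of [14]. The power welfare function used there is not Lipschitz continuous near zero consumption, so that particular objective is not covered.

## 4. Conclusion

For solvable convex programs in a reflexive space, uniform convexity can be replaced by stability of the optimal value with a modulus from a fixed countable list. For smooth problems in a Hilbert space, this modulus also determines the best rate available to deterministic methods with convergent iterates. Convergence costs nothing in the rate when multipliers exist, and it lowers the exponent from $2$ to $2\theta$ on the class of $s^\theta$-stable problems. The estimates are asymptotic and count evaluations only. We have not treated inexact projections or randomized methods.

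## Appendix

**Proof of Lemma 1.**

Part (a) holds with $\Lambda=\sum\lambda_i$.

For the other parts it is enough to prove

$$f(u)\ge f^*-C\omega(G(u))\qquad\text{for }u\in U,\ \|u-u^*\|\le1.\tag{A.1}$$

Indeed, given any $u\in U$, put $D=\max\{1,\|u-u^*\|\}$ and $u'=u^*+(u-u^*)/D$. By convexity, $G(u')\le G(u)$ and $f(u)-f^*\ge D(f(u')-f^*)$. Since $D\le(1+\|u^*\|)(1+\|u\|)$, inequality (A.1) at $u'$ gives (2.3).

In case (b), (A.1) follows from the Lipschitz continuity of $f$ on bounded sets.

For (c), let

$$\Delta(s)=\sup\{f^*-f(u)\mid u\in U,\ \|u-u^*\|\le1,\ G(u)\le s\}.$$

This function is finite, concave and nondecreasing, and $\Delta(0)=0$. Weak compactness and weak lower semicontinuity give $\Delta(0+)=0$. Hence (A.1) holds with $\omega(s)=(\Delta(s)+s)/(\Delta(1)+1)$. ∎

**Proof of Theorem 2.1.**

All points $x_n,y_n,z_n$ lie in $Z_0$. On $Z_0$, each computed linearization differs from an exact one by at most $\delta(1+2r)=v/8$. Exact linearizations are minorants, so

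$$Q_t\cap Z_0\subset Z_n.$$

This proves the assertion about failure. It also gives $\|z_n-c\|\le\min\{r,\rho(c,Q_t)\}$. The point $x_n$ is a convex combination of $z_1,\dots,z_n$, so it satisfies the same bound. The test in step 4 gives the other half of (2.4).

That test is passed as soon as $F_t(x_n)\le3v/4$. Let $\varphi$ be one of $f-t,g_1,\dots,g_q$, and let $\lambda_n$ be its exact linearization at $y_n$. Then $\lambda_n(z_n)\le v/4$, and therefore

$$\varphi(x_n)\le(1-\tau_n)\varphi(x_{n-1})+\tau_nv/4+e_n,\qquad e_n=\varphi(x_n)-\lambda_n(x_n).$$

Multiplying by $n(n+1)$ and summing, we obtain

$$\varphi(x_n)\le\frac v4+\frac1{n(n+1)}\sum_{m=1}^nm(m+1)e_m.\tag{A.2}$$

Note that $x_m-y_m=\tau_m(z_m-z_{m-1})$.

Suppose that the algorithm never stops. The sets $Z_n$ are nonempty, weakly compact and decreasing, so their intersection has a unique point $z$ nearest to $c$. We have $\|z_n-c\|\le\|z-c\|$, and every weak cluster point of $\{z_n\}$ lies in the intersection. Thus $z_n\to z$ weakly and $\|z_n-c\|\to\|z-c\|$. By (H1), $z_n\to z$ in norm.

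Lipschitz continuity on bounded sets gives $e_m\le C\tau_m\|z_m-z_{m-1}\|=o(1/m)$. The last term of (A.2) therefore tends to zero, and the test is eventually passed. This is a contradiction.

Under (H4), the projection property gives

$$\|z_m-c\|^2\ge\|z_{m-1}-c\|^2+\|z_m-z_{m-1}\|^2.$$

Hence $\sum\|z_m-z_{m-1}\|^2\le r^2$. Also $e_m\le\frac L2\tau_m^2\|z_m-z_{m-1}\|^2$. Now (A.2) yields $F_t(x_n)\le v/4+2Lr^2/n^2$. The algorithm thus makes at most $1+2r\sqrt{L/v}$ iterations, each with at most two evaluations. ∎

**Proof of Theorem 2.2.**

(a) If $a+h\ge f^*$, then $u^*\in Q_{a+h}$, so Algorithm 1 cannot fail.

(b) After a success with the point $x$, relations (2.2)–(2.4) give

$$f^*\le a+h+v+\Lambda(1+\|c\|+r)\omega(v)\le a+2h=b-h.\qquad∎$$

**Proof of Theorem 2.3.**

We call the work done with one value of $M$ an *epoch*, and the work from one entry into step 2 until the next a *stage*. Algorithm 2 multiplies the length of its interval by $2/3$, so every stage is finite. During an epoch $v\le4^{-M}$, and after step 2 we have $b-a\le1/M$.

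*Suppose that there are infinitely many epochs.* Let $M\ge\max\{\|u^*\|,|f^*|+2\}$. By Theorem 2.2(a), $a\le f^*$ throughout the epoch. After step 2 we therefore have $b\le f^*+1/M<M$, so the epoch produces at least one output. Each output $u$ satisfies $F_b(u)\le4^{-M}$ for the current $b$. This proves (2.5).

*Suppose that there is a last epoch.* We show that in this epoch

$$a\uparrow f^*,\qquad b\downarrow f^*,\qquad\|c_p\|\le\|u^*\|,\qquad\|c_p-u^*\|\to0.\tag{A.3}$$

The intervals $[a,b]$ are nested and shrink to a number $\bar t$. Step 3 always succeeds. Hence every weak cluster point $\bar c$ of the bounded sequence $\{c_p\}$ satisfies

$$\bar c\in Q,\qquad f(\bar c)\le\bar t,\qquad\|\bar c\|\le M/2.$$

Since $a>-M$ in step 3, the number $a$ is a level at which Algorithm 1 failed with centre $0$ and radius $M$. Letting $a\uparrow\bar t$, we find that $f\ge\bar t$ at all points of $Q$ with norm at most $M$. So $\bar c$ is a local minimum of $f$ on $Q$. By convexity it is a global minimum, and $\bar t=f^*$.

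It follows that $u^*\in Q_b$ throughout the epoch, and (2.4) gives $\|c_p\|\le\|u^*\|$. Every weak cluster point of $\{c_p\}$ is then a solution of norm at most $\|u^*\|$, so it equals $u^*$. Therefore $c_p\to u^*$ weakly and $\|c_p\|\to\|u^*\|$. By (H1), this proves (A.3).

Finally, $F_b(u_p)\le4^{-p}$ and $b\downarrow f^*$, which gives (2.5). ∎

**Proof of Theorem 2.4.**

*There is a last epoch.* Since $\omega_j\le2^j\omega_0$, the problem is $\omega_0$-stable with some constant $\Lambda_0$. Suppose that an epoch is reached with

$$M\ge\max\{2\|u^*\|,\,|f^*|+2\},\qquad M^2\ge3[1+\Lambda_0(1+M)].$$

By Theorem 2.2, $a\le f^*\le b$ throughout this epoch. In step 3 we then have $a\ge f^*-1/M>-M$. Algorithm 1 succeeds there, because $u^*\in Q_b$ and $\|u^*\|\le M/2$. Hence this epoch never ends.

From now on we work in the last epoch, where (A.3) holds.

*Strong convergence.* Suppose that $b_i<f^*$ at some moment. Then $a_i<b_i<f^*\le b$ from that moment on, so the interval $[a_i,b_i]$ is never reset and $b_i$ never increases. Since $a\uparrow f^*$, the index $i$ eventually becomes inactive.

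Fix $I$. It follows that, for all large $p$, every active index $i\le I$ has $b_i\ge f^*$. For large $p$ we also have $\|c_p-u^*\|\le r_I$. The call in step 8 with $i=I$ then has $t\ge f^*$ and must succeed. Later calls in the same stage use smaller radii and accuracies, and levels which are no higher. So for all large $p$,

$$\|u_p-c_p\|\le4^{-I},\qquad G(u_p)\le4^{-I-p},\tag{A.4}$$

and, if $I$ is active,

$$f(u_p)\le b_I+4^{-I-p}.\tag{A.5}$$

Since $I$ is arbitrary, (A.3) and (A.4) prove (2.6).

*The objective.* Let the problem be $\omega_j$-stable with the constant $\Lambda$. Fix an integer

$$K\ge3[1+\Lambda(2+\|u^*\|)].$$

Call $I$ *good* if $(j_I,K_I)=(j,K)$. There are infinitely many good indices. Let $I$ be one of them.

We have $\|c_p\|+r_I\le\|u^*\|+1$. By Theorem 2.2(b), $b_I\ge f^*$ at all times, so $I$ remains active.

From some stage on, $\|c_p-u^*\|\le r_I$. If $a_I>f^*$ at such a stage, then step 6 eventually resets the interval, because $b\downarrow f^*$. After the reset, $a_I\le f^*$. By Theorem 2.2(a) this inequality persists once it holds, and then there are no further resets.

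Let $R_p$ be the ratio $(b_I-a_I)/(K\omega_j(4^{-I-p}))$ at the end of stage $p$. By (2.2), the denominator decreases by a factor of at most $4$ from one stage to the next. After the last reset, step 7 therefore gives

$$R_{p+1}\le\max\{1,\ 4(2/3)^4R_p\}.$$

As $4(2/3)^4<1$, we have $R_p\le1$ for large $p$. Together with (A.5) and (2.2), this gives the upper estimate in

$$|f(u_p)-f^*|\le(K+1)\,\omega_j(4^{-I-p})\qquad\text{for all large }p.\tag{A.6}$$

The lower estimate follows from (2.3) and (A.4).

Letting $I$ increase slowly enough through the good indices, we obtain $I(p)\to\infty$ such that (A.4) and (A.6) hold with $I=I(p)$ for all large $p$.

*The number of evaluations.* Assume (H4). Let $L$ be a Lipschitz constant of the gradients on $\{u\in U\mid\|u\|\le M+1\}$.

After the first stage of the last epoch, step 2 makes at most four calls per stage, again by (2.2). By Theorem 2.1, steps 2 and 3 of stage $p$ use $O(2^p)$ evaluations. Steps 6–8 use at most

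$$5\sum_{i=1}^p\left(2+4\cdot4^{-i}\sqrt{L\,4^{i+p}}\right)\le10p+20\sqrt L\,2^p.$$

The total number of evaluations up to the end of stage $p+1$ is thus at most $C2^p$. If $u^k=u_p$, then $4^{-p}\le C^2k^{-2}$. Now (A.4) and (A.6) give (2.7) and (2.8), with $\theta_k=C^24^{-I(p)}$. ∎

For Theorem 2.5 we need the following construction.

LEMMA 2. Let $\varepsilon,r>0$ and let $N\ge1$ be an integer. Put $\gamma=4\varepsilon\sqrt N/r$ and $\lambda=16\varepsilon N^2/r^2$. Suppose that points $y_1,\dots,y_N\in\mathbb R^{2N}$ are presented one at a time. One can answer each of them with a value and a gradient so that all answers are exact for a single convex function $\psi$ with the following properties:

- $\|\nabla\psi\|\le\gamma$, and $\nabla\psi$ has the Lipschitz constant $\lambda$;
- $\psi(y_m)\ge2\varepsilon$ for $m=1,\dots,N$;
- $\psi(z)\le-\varepsilon$ for some $z$ with $\|z\|\le r$.

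*Proof.* On receiving $y_m$, choose a unit vector $e_m$ orthogonal to $y_1,\dots,y_m$ and to $e_1,\dots,e_{m-1}$. Put

$$\ell_m(w)=\varepsilon\left(3-\frac{m-1}N\right)-\gamma\langle e_m,w\rangle,$$

$$\psi^{(m)}(y)=\min_w\left\{\max_{i\le m}\ell_i(w)+\frac\lambda2\|w-y\|^2\right\}.$$

Answer according to $\psi^{(m)}$, and let $\psi=\psi^{(N)}$. This is a Moreau envelope, so it is convex and has the first property.

Let $w_m$ be the minimizer in the definition of $\psi^{(m)}(y_m)$. Then $w_m-y_m$ is $\gamma/\lambda$ times a convex combination of $e_1,\dots,e_m$. Since $\gamma^2/\lambda=\varepsilon/N$, we get

$$\ell_m(w_m)\ge\varepsilon(3-m/N)\ge2\varepsilon.$$

For $i>m$ we have $e_i\perp w_m$, so $\ell_i(w_m)\le\varepsilon(3-m/N)$. The later functions $\ell_i$ thus change neither the minimizer $w_m$ nor the minimum. They also leave the gradient $\lambda(y_m-w_m)$ unchanged. This proves that the answers are exact, and it gives the second property.

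For the third, take $z=rN^{-1/2}\sum e_m$. Then $\ell_m(z)\le3\varepsilon-4\varepsilon$ for all $m$. ∎

**Proof of Theorem 2.5.**

The method will be offered a sequence of small gains in the objective. To take them it must move one coordinate alternately to the right and to the left. The constraint hides, until a fixed time, whether an offer is really feasible.

The ratio $\omega(s)/s$ is nonincreasing. Assume first that it tends to infinity as $s\downarrow0$.

*The parameters.* For integers $k_1<k_2<\dots$ put

$$N_n=k_n+1,\qquad\varepsilon_n=16^{-n}N_n^{-2},\qquad h_n=48\,\omega(\varepsilon_n),\qquad\eta_n=\beta_{k_n}\omega(k_n^{-2}).$$

Choose the $k_n$ successively so large that

$$\beta_{k_n}k_n^{-2}\le\varepsilon_n,\tag{A.7}$$

and, for $n\ge2$,

$$h_n\le\frac{h_{n-1}}{100},\qquad\frac{h_n}{\varepsilon_n}\ge\frac{2h_{n-1}}{\varepsilon_{n-1}},\tag{A.8}$$

$$\eta_n\le\tfrac12\,16^{-n-1}\varepsilon_{n-1},\qquad\eta_n\sum_{m<n}\frac{2h_m}{\varepsilon_m}\le\omega(\varepsilon_n).\tag{A.9}$$

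The last condition can be met because $\beta_k\to0$ and, by (2.2), $\omega(\varepsilon_n)\ge\frac14 16^{-n}\omega(k_n^{-2})$.

*The set and the objective.* Let $E$ be the Hilbert sum of $\mathbb R$, $\ell_2$ and the spaces $\mathbb R^{2N_n}$. Write its points as $u=(x,(2^{-n}s_n)_n,(w_n)_n)$. Define

$$U=\{u\mid 0\le x\le1,\ \ 0\le s_n\le1\text{ and }\|w_n\|\le2^{-n}\text{ for all }n\},$$

$$f(u)=-\sum_nh_ns_n.$$

The set $U$ is compact and convex. By (A.8), $f$ is continuous.

*The constraint.* For each $n$ apply Lemma 2 with $\varepsilon=\varepsilon_n$, $r=2^{-n}$ and $N=N_n$. The points presented are the $w_n$-components of the first $k_n$ evaluation points, followed by that of $u^{k_n}$. This gives a function $\psi_n$ and a point $z_n$.

We also define nested closed intervals, starting with $J_1=[0,1]$. Let $\pi_n$ be the affine function which maps $J_n$ onto $[0,1]$, increasing for even $n$ and decreasing for odd $n$. When $u^{k_n}$ has been produced, call $n$ *granted* if $n\ge2$ and $\pi_n(x(u^{k_n}))\le5/8$. Otherwise call it *withdrawn*.

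- If $n$ is granted, put $J_{n+1}=\pi_n^{-1}([3/4,1])$ and $\chi_n=0$.
- If $n$ is withdrawn, put $J_{n+1}=J_n$ and $\chi_n=1$.

Then define

$$P_n(u)=\frac{\varepsilon_n}2\left(\chi_ns_n+16^{-n}\left[\tfrac34s_{n+1}-\pi_{n+1}(x)\right]_+^2\right).$$

The length of $J_{n+1}$ is at least $4^{-n}$. Hence $\pi_{n+1}\ge1-4^n$ on $[0,1]$, and $0\le P_n\le\varepsilon_n$ on $U$.

Let $H_n(\tau)$ be equal to $0$ for $\tau\le-\varepsilon_n$, to $(\tau+\varepsilon_n)^2/(4\varepsilon_n)$ for $|\tau|\le\varepsilon_n$, and to $\tau$ for $\tau\ge\varepsilon_n$. The constraint is

$$g=\sum_n\varphi_n,\qquad\varphi_n(u)=P_n(u)+H_n\bigl(\psi_n(w_n)-P_n(u)\bigr).$$

This definition is not circular. At the first $k_n$ evaluation points we have $\psi_n-P_n\ge\varepsilon_n$, whatever $P_n$ turns out to be. There $\varphi_n$ has the value and gradient of $\psi_n$, which Lemma 2 supplies. Once $u^{k_n}$ is known, $\varphi_n$ is completely determined. So each evaluation can be answered exactly when it is requested.

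*Regularity.* The function $(\alpha,\alpha')\mapsto\alpha'+H_n(\alpha-\alpha')$ is convex, nondecreasing in both variables, and at least $\max\{\alpha,\alpha'\}$. Hence $\varphi_n$ is convex, and

$$G=g\ge\varphi_n\ge\max\{\psi_n,P_n\}\ge0\qquad\text{on }U.\tag{A.10}$$

The constants from Lemma 2 satisfy $\lambda_n=16\cdot4^{-n}$ and $\gamma_n^2\le\lambda_n\varepsilon_n$. On any bounded set, $P_n$ and $\|\nabla P_n\|$ are $O(2^n\varepsilon_n)$, and $\nabla P_n$ has the Lipschitz constant $2\varepsilon_n$. So $\nabla\varphi_n$ has there the Lipschitz constant

$$\lambda_n+2\varepsilon_n+\frac{\sup\|\nabla\psi_n-\nabla P_n\|^2}{2\varepsilon_n}=O(4^{-n}).$$

The values and gradients of the $\varphi_n$ are also uniformly summable on bounded sets. Thus (H2) and (H4) hold.

*The optimal value and stability.* Take $x\in\bigcap J_n$ and $w_n=z_n$. Take $s_n=1$ for granted $n$ and $s_n=0$ for withdrawn $n$. At this point all $P_n$ and $\varphi_n$ vanish, so it is feasible.

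By (A.10), every $u\in U$ satisfies

$$s_n\le2G(u)/\varepsilon_n\qquad\text{for withdrawn }n.\tag{A.11}$$

The point just described is therefore optimal, and

$$f(u)-f^*=\sum_{n\text{ granted}}h_n(1-s_n)-\sum_{n\text{ withdrawn}}h_ns_n.\tag{A.12}$$

If $G=G(u)>0$, then (A.8), (A.11) and the monotonicity of $\omega(s)$ and $\omega(s)/s$ give

$$f^*-f(u)\le\sum_{\varepsilon_n\le G}h_n+2G\sum_{\varepsilon_n>G}\frac{h_n}{\varepsilon_n}\le96\,\omega(G)+192\,\omega(G).$$

So the problem is $\omega$-stable.

*Assertion (a).* By (A.10), Lemma 2 and (A.7), $G(u^{k_n})\ge2\varepsilon_n\ge\beta_{k_n}k_n^{-2}$.

*Assertion (b).* Suppose that all large $n$ are withdrawn. Then $J_n$ is eventually a fixed interval $J$. The numbers $x(u^{k_n})$ lie alternately on the two sides of its midpoint, at a distance greater than $|J|/8$. Hence $\{u^k\}$ does not converge weakly.

So weak convergence implies that infinitely many $n$ are granted. Take such an $n$, put $u=u^{k_n}$, and suppose that $G(u)<\eta_n$.

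If $s_n\ge11/12$, then $\frac34s_n-\pi_n(x)\ge1/16$, and (A.9) gives

$$G(u)\ge P_{n-1}(u)\ge\tfrac12\,16^{-n-1}\varepsilon_{n-1}\ge\eta_n.$$

This is impossible, so $s_n<11/12$. From (A.12), (A.11), (A.9) and (A.8) we obtain

$$f(u)-f^*\ge\frac{h_n}{12}-\eta_n\sum_{m<n}\frac{2h_m}{\varepsilon_m}-\sum_{m>n}h_m\ge(4-1-1)\,\omega(\varepsilon_n).$$

By (A.7), this is at least $\omega(\beta_{k_n}k_n^{-2})$. This proves (2.9).

It remains to consider the case $\omega(s)\le Cs$ with a constant $C\ge1$. Use the same construction with $f=0$ and with $C\beta_k$ in place of $\beta_k$, imposing only (A.7). Stability is trivial. Assertion (a) for $C\beta_k$ gives both (a) and the second alternative in (2.9). ∎

**Proof of Theorem 2.6.**

Write $u=(\xi,\zeta)$ and let $f(u)=\xi$. Put $S=[-1,1]^2$ and, for $n\ge1$,

$$S_n=\{u\mid\xi\ge-3^{-n}(2+(-1)^n\zeta)\},\qquad g^{(n)}(u)=\rho(u,S)^2+\sum_{m=1}^n\kappa_m\,\rho(u,S_m)^2.$$

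The numbers $0<\kappa_m\le2^{-m}$ are chosen below. Each $g^{(n)}$, including $g^{(\infty)}$, is convex and coercive and has a Lipschitz gradient. Its zero set is nonempty and compact, so the constraint $g^{(n)}\le0$ is correct.

The sets $S\cap S_n$ decrease. For finite $n$, the problem with the constraint $g^{(n)}$ therefore has the feasible set $S\cap S_n$. Its unique solution has $\zeta=(-1)^n$.

Suppose that the method converges to a solution for all these problems and all admissible answers. Put $\kappa_1=1/2$ and proceed in phases. In phase $n$, answer exactly for $g^{(n)}$ until a new output satisfies $(-1)^n\zeta>1/2$.

Then choose $\kappa_{n+1}$ so small that the new term has value and gradient smaller than $2^{-n-1}\delta$ at each of the finitely many points evaluated so far, where $\delta>0$ is the precision requested at that point. With this choice, all earlier answers remain admissible for every later $g^{(m)}$ and for $g^{(\infty)}$.

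By our supposition, every phase ends. The whole run is then admissible for $g^{(\infty)}$. But its outputs have $\zeta>1/2$ infinitely often and $\zeta<-1/2$ infinitely often. This is a contradiction. ∎

**Proof of Theorem 3.1.**

By Lemma 1(b) and Theorem 2.4, it is enough to show that

$$\rho(u,Q)\le C\,G(u)^{1/j}\qquad\text{for }u\in U,\tag{A.13}$$

with $j=1$ in case (1). After absorbing the free motion into $d$, we have

$$G(u)=\|Ku-d\|_\infty,\qquad Ku=\int_0^TW(t)u(t)\,dt.$$

The matrix $W$ is continuous, and it is analytic in case (2).

*Case (1).* There is an $\varepsilon>0$ such that $K(U)$ contains all points of its affine hull within distance $\varepsilon$ of $d$. Let $u\in U$ with $G(u)>0$. Choose $u'\in U$ with

$$Ku'=d-\varepsilon(Ku-d)/G(u).$$

The control $(\varepsilon u+G(u)u')/(\varepsilon+G(u))$ is feasible. Hence $\rho(u,Q)\le\operatorname{diam}(U)\,G(u)/\varepsilon$.

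*Case (2).* We use induction on the number of control components. If there are none, or if $d$ lies in the relative interior of $K(U)$, the claim is already proved.

Otherwise there is a vector $y$ such that $\langle y,Ku-d\rangle$ is nonnegative on $U$ and not identically zero. Some component $\sigma_i$ of $\sigma=W^{\mathsf T}y$ is then not identically zero.

Fix $\bar u\in Q$. It minimizes $\int\langle\sigma,u\rangle\,dt$ over $U$. So for every $u\in U$ and every $l$ we have $\sigma_l(u_l-\bar u_l)\ge0$ almost everywhere. It follows that

$$\int_0^T|\sigma_i|\,|u_i-\bar u_i|\,dt\le\langle y,Ku-d\rangle\le C\,G(u).$$

The analytic function $\sigma_i$ has finitely many zeros in $[0,T]$. Let $m\ge1$ bound their orders. Then the set where $|\sigma_i|\le\eta$ has measure at most $C\eta^{1/m}$. Since the controls are bounded,

$$\|u_i-\bar u_i\|_2^2\le C\left(\eta^{1/m}+G(u)/\eta\right).$$

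For $G(u)>0$, the choice $\eta=G(u)^{m/(m+1)}$ gives $\|u_i-\bar u_i\|_2\le C\,G(u)^{1/(2m+2)}$.

Replace $u_i$ by $\bar u_i$. Since $G$ is bounded on $U$, both the change in $u$ and the new terminal error are at most $C\,G(u)^{1/(2m+2)}$. The system with this component frozen has one component fewer, and its feasible set is a nonempty subset of $Q$. The induction hypothesis for that system gives (A.13), with $j$ multiplied by $2m+2$. ∎

## References

1. Attouch H., László S. C., Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. *Math. Methods Oper. Res.* **99** (2024).
2. Attouch H., Peypouquet J., The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* **26** (2016).
3. Bello Cruz J. Y., de Oliveira W., Level bundle-like algorithms for convex optimization. *J. Global Optim.* **59** (2014).
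4. Boţ R. I., Chenchene E., Csetnek E. R., Hulett D. A., Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. Preprint, 2025.
5. Boţ R. I., Csetnek E. R., Nguyen D.-K., Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates. *Math. Program.* **200** (2023).
6. Deng Q., Lan G., Lin Z., Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
7. Guzmán C., Nemirovski A., On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015).
8. Haugazeau Y., Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thesis, Paris 1968.
9. Klessig R., Polak E., An adaptive precision gradient method for optimal control. *SIAM J. Control* **11**, 1 (1973).
10. Lan G., Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* **149** (2015).
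11. Levitin E. S., Polyak B. T., Constrained minimization methods. (In Russian). *Zh. Vychisl. Mat. Mat. Fiz.* **6**, 5 (1966).
12. Lin Z., Zhang Z., Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251.
13. Nesterov Yu., Lectures on convex optimization. 2nd ed., Cham 2018.
14. Tołwiński B., Application of the adaptive precision conjugate-gradient method to nonlinear planning models of national economy. *Control and Cybernetics* **4**, 1 (1975).
15. Troyanski S. L., On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. *Studia Math.* **37** (1971).
16. Vasil'ev F. P., Methods for solving extremal problems. (In Russian). Moscow 1981.
17. Zhang Z., Lan G., Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
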